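# Rounding with nearly maximum entropy in unimodular linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized routine, running in expected polynomial time, that rounds a rational feasible solution of a unimodular linear program with $m$ equations and integer data to a neighbouring integral feasible solution. The routine preserves the mean of every coordinate, and the entropy of its output is within $7m$ of the largest possible for such a rounding. An error of $O(m^{1-\varepsilon})$ would yield an approximation scheme for counting independent sets in bipartite graphs. The routine needs no counting oracle. It extends to any rational polytope in the unit cube that has a separation oracle, with an entropy loss controlled by the codimensions of the faces.

*Key words:* Linear programming, unimodular, randomized rounding, maximum entropy, martingale.

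## 1. Introduction

Our starting point is the linear program

$$\text{(LP)}\qquad \text{Minimize } c^{\mathrm T}x\quad\text{subject to } Ax=b,\ x\ge 0.$$

Here $A,b,c$ are integral, $A$ is an $m\times n$ matrix of rank $m\geq 1$ whose $m\times m$ minors are $0$ or $\pm1$, and the optimal value is finite.

Mizuno, Saigal and Orlin [17] showed that if the optimum is unique, it is found by rounding each coordinate of a feasible solution $x^0$ whose duality gap is below $\frac12$. If there are many optima, the coordinates can no longer be rounded separately. Their argument still expresses $x^0$ as the mean of a random integral feasible point, whose probability of being nonoptimal is at most the gap. That point takes at most $n+1$ values, so its entropy is at most $\log(n+1)$. At the other extreme, independent random rounding [20] has the largest entropy compatible with the mean, but it violates the equations.

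We ask how close an efficient routine can stay to independent rounding while always producing a feasible point with mean $x^0$. In relative entropy, the closest distribution is the one of maximum entropy, which has become an important tool in approximation algorithms [3]. Singh and Vishnoi [23] showed that computing it is essentially equivalent to weighted counting. Approximate counting is available for bipartite perfect matchings [13] and common bases of two matroids [8]. For unimodular programs in general, it includes counting independent sets in bipartite graphs (#BIS) [9], for which we know of no approximation scheme.

We show that counting is unnecessary if an additive error of $7m$ is allowed (Corollary 8). For comparison, the maximum entropy can be of order $m\log m$ for assignment problems and $m^2$ for transportation problems. The error cannot be reduced to $O(m^{1-\varepsilon})$ unless #BIS has an approximation scheme (Theorem 11).

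The underlying result, Theorem 6, does not use unimodularity. Let $P\subseteq[0,1]^n$ be a rational polytope with a separation oracle. Suppose that, for some $m\ge1$, each point with $k$ fractional coordinates lies in the relative interior of a face of dimension at least $k-m$. Then for rational $x^0\in P$ we can generate, in expected polynomial time, a vertex $Z$ with mean $x^0$ and

$$H(Z)\ \ge\ \sum_j h(x^0_j)-\frac m2\log^+\frac{\sum_j x^0_j(1-x^0_j)}{m}-7m,$$

where $h$ is the binary entropy function.

The existence of distributions of high entropy is known for several special polytopes. It follows from Schrijver's inequality [21] for bipartite matchings and from Anari, Oveis Gharan and Vinzant [2] for matroids. For perfect matchings in general graphs it is proved in [18], which also considers face dimension. Leake and Mohammadi Yekta [15] give lower bounds on the number of lattice points in totally unimodular polytopes. On the algorithmic side, the methods of [4, 7, 11] preserve means and give concentration, and [1] combines prescribed means with an entropy bound in a discrepancy setting. We know of no earlier efficient routine with our guarantee for all unimodular programs.

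Our routine is a random walk that stays in each face it reaches, as in [4, 16, 19]. Accounting for entropy along a martingale is familiar from stochastic localization [10]. The difficulty is that many paths end at the same vertex, so the randomness of the path need not survive in the output. We show that it does survive, by bounding the information that the final vertex carries about each step.

Section 2 fixes the notation, Section 3 contains the routine and the proofs, and Section 4 discusses limitations.

## 2. Notation and definitions

Let $N=\{1,\dots,n\}$. Logarithms are natural, and $\log^+=\max(\log,0)$. Put

$$v(t)=t(1-t),\qquad h(t)=-t\log t-(1-t)\log(1-t).$$

For $x\in[0,1]^n$ and $S\subseteq N$, define

$$h(x)=\sum_j h(x_j),\quad v_x(S)=\sum_{j\in S}v(x_j),\quad V(x)=v_x(N),\quad F(x)=\{j:0<x_j<1\}.$$

We write $H$ for entropy, $I$ for mutual information and $D$ for relative entropy. If $X$ and $Z$ are random 0–1 vectors with mean $x$, and $X$ has independent coordinates, then

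$$D(Z\,\|\,X)=h(x)-H(Z).\tag{1}$$

**Assumption 1.** $P\subseteq[0,1]^n$ is a rational polytope, given by a strong separation oracle and a bound on the encoding length of each defining inequality. A rational point $x^0\in P$ is given.

For $x\in P$ and $J\subseteq F(x)$, define the linear space

$$L(x,J)=\{u:\ u_j=0\text{ for }j\notin J,\ \ x\pm\epsilon u\in P\text{ for some }\epsilon>0\}.$$

Thus $L(x,F(x))$ is the direction space of the smallest face containing $x$.

**Assumption 2.** We are given the rank oracle $r$ of a matroid on $N$ and an integer $m\ge\max(1,r(N))$ such that

$$\dim L(x,J)\ge |J|-r(J)\qquad\text{for all }x\in P,\ J\subseteq F(x).$$

There are two main cases.

- **(A)** If $P=\{x\in[0,1]^n:Ax\in Q\}$ for a polyhedron $Q$, take $r(J)$ to be the rank of the columns of $A$ indexed by $J$.
- **(B)** If $\dim L(x,F(x))\ge|F(x)|-m$ for every $x\in P$, take $r(J)=\min(|J|,m)$.

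The entropy loss will be expressed through

$$M_\rho(x)=\min_{S\subseteq N}\{v_x(N\setminus S)+\rho\, r(S)\},\qquad \Lambda(x)=\int_1^\infty M_\rho(x)\,\frac{d\rho}{\rho^2}.$$

Since $M_\rho(x)\le\min(V(x),\rho m)$, we have

$$\Lambda(x)\le V(x),\qquad \Lambda(x)\le m+m\log^+(V(x)/m).\tag{2}$$

Finally, $H^*(x)$ denotes the largest entropy of a random vertex of $P$ with mean $x$.

## 3. The main results

After describing the routine, we prove the information inequality (Theorem 3). It shows that entropy is lost at rate essentially at most $r(J)/2$ while the coordinates in $J$ are moving. Lemmas 4 and 5 sum this loss over the walk, which gives Theorem 6. Theorem 7 is a matching upper bound on the entropy for systems of equations, and Corollary 8 applies both bounds to (LP). We finish with other polytopes and the hardness result.

Fix

$$\eta=\frac1{100n^2},\qquad \zeta=\frac\eta2,\qquad \gamma=\frac{\zeta\eta}2.$$

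**A step from $x$ on $J$.** Let $J\subseteq F(x)$ and $d=\dim L(x,J)>0$. Let $w_j$ be $v(x_j)+\eta$ rounded up to a multiple of $\gamma$, and put

$$\langle y,z\rangle=\sum_{j\in J}\frac{y_jz_j}{w_j},\qquad \|y\|^2=\langle y,y\rangle .$$

Orthogonalize the reduced echelon basis of $L(x,J)$ in this inner product. Scale the resulting vectors $u_1,\dots,u_d$ by powers of two so that $\frac12\le\|u_i\|\le1$. Define

$$\alpha_i=\max\{a\le\gamma:x+au_i\in P\},\qquad \beta_i=\max\{a\le\gamma:x-au_i\in P\}.$$

Choose $i$ with probability $\kappa/(\alpha_i\beta_i\|u_i\|^2)$, where $\kappa>0$ is the normalizing constant. Then replace $x$ by $x+\Delta$, where

$$\Delta=\begin{cases}\ \ \alpha_iu_i&\text{with probability }\beta_i/(\alpha_i+\beta_i),\\ -\beta_iu_i&\text{otherwise.}\end{cases}$$

We regard $\kappa$ as the duration of the step. Conditionally on the past,

$$\mathbb E\Delta=0,\qquad \mathbb E\Delta\Delta^{\mathrm T}=\kappa\sum_{i=1}^d\frac{u_iu_i^{\mathrm T}}{\|u_i\|^2},\qquad |\Delta_j|\le\|\Delta\|\le\gamma.\tag{3}$$

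Define $\ell_j$ by $\mathbb E\Delta_j^2=\kappa w_j\ell_j$. The numbers $\ell_j$, $j\in J$, are the diagonal entries of an orthogonal projection of rank $d$. Hence

$$0\le\ell_j\le1,\qquad \sum_{j\in J}\ell_j=d,\qquad \sum_{j\in J}(1-\ell_j)=|J|-d\le r(J).\tag{4}$$

**The routine.** Start at $x=x^0$ and perform three stages in order.

1. While some $J\subseteq F(x)$ has $v_x(J)>r(J)$, take a step on a nonempty $J\subseteq F(x)$ maximizing $v_x(J)/r(J)$. A zero denominator gives the ratio $+\infty$, and ties are broken deterministically.
2. While $|F(x)|>4m$, take a step on $F(x)$.
3. While $x$ is not a vertex, take a step on $F(x)$.

Call the final vertex $Z$. In Stages 1 and 2 we have $|J|>r(J)$, so $d>0$ as required.

**Lemma 1.** *The routine runs in expected oracle-polynomial time. At every moment, the conditional mean of $Z$ is the current point. In particular, $\mathbb EZ=x^0$.*

**Proof.** Condition on the past and on the chosen $i$. If $\alpha_i=\beta_i=\gamma$, then $\sum_jx_j^2$ increases in expectation by at least $\gamma^2\eta/4$. Otherwise, with probability at least $\frac12$, the point moves to the nearer endpoint, which lies in a face of smaller dimension. The sum never decreases in expectation, and the dimension never increases.

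The expected number of steps is therefore at most $4n/(\gamma^2\eta)+2n$. This holds from every state, so the number of steps has a geometric tail on that scale. The iterates form a bounded martingale, which gives the statement about means.

The space $L(x,J)$ is the affine hull of $\{u:x\pm u\in P,\ u_j=0\text{ for }j\notin J\}$. This hull and the numbers $\alpha_i,\beta_i$ are computable in oracle-polynomial time. So is the set $J$ in Stage 1, by binary search and submodular minimization [12].

The encoding lengths of the echelon basis and of $w$, and hence of the $u_i$, have a polynomial bound independent of the current point. Each step length is either $\gamma$ or is determined by one defining inequality of $P$. A step therefore multiplies a common denominator of $x$ by an integer of polynomially bounded length, so encoding lengths grow at most linearly with the number of steps. Finally, rational probabilities can be sampled exactly in expected polynomial time. $\square$

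We use two smooth potentials. Let $g$ and $\varphi$ vanish at $0$ and $1$ and satisfy

$$g''=-(v+\eta)^{-1},\qquad \varphi''=-(v+\eta)^{-1/2}.$$

Both are nonnegative on $[0,1]$. Put $G(x)=\sum_jg(x_j)$.

**Lemma 2.** *On $[0,1]$,*

$$h-\frac{0.16}{n}\le g\le h\le\sqrt{2v},\qquad \varphi\le\pi v.$$

*In each step, conditionally on the past,*

$$\tfrac12(1-\zeta)\kappa\ell_j\le g(x_j)-\mathbb Eg(x_j+\Delta_j)\le\tfrac12(1+\zeta)\kappa\ell_j,\tag{5}$$

$$\varphi(x_j)-\mathbb E\varphi(x_j+\Delta_j)\ge\tfrac12(1-\zeta)\kappa\ell_j\sqrt{v(x_j)}.\tag{6}$$

**Proof.** Each $f\in\{h,g,\varphi\}$ satisfies $f(t)=-\int_0^1K(t,s)f''(s)\,ds$, where

$$K(t,s)=\min(t,s)\,(1-\max(t,s))\le\min(v(t),v(s)).$$

Since $h''=-1/v$ and $\int_0^1v^{-1/2}=\pi$, we get $\varphi\le\pi v$ and

$$0\le h-g\le\int_0^1\frac{\eta}{v+\eta}\le\frac{\pi\sqrt\eta}{2}<\frac{0.16}n.$$

The inequality $\log(1/t)\le(1-t)/\sqrt t$ gives

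$$h(t)\le\sqrt{v(t)}\,\bigl(\sqrt t+\sqrt{1-t}\bigr)\le\sqrt{2v(t)}.$$

For $y$ between $x_j$ and $x_j+\Delta_j$ we have $|w_j-v(y)-\eta|\le2\gamma=\zeta\eta$. Thus $w_j/(v(y)+\eta)$ lies in $[1-\zeta,1+\zeta]$. Taylor's formula, with $\mathbb E\Delta_j=0$ and $\mathbb E\Delta_j^2=\kappa w_j\ell_j$, gives (5) and (6). $\square$

Below, a sum without an index runs over steps, and $x,J,d,\kappa,\ell_j$ refer to the step being summed. Adding the lower bounds in (5) gives

$$\mathbb E\sum\kappa\le\mathbb E\sum\kappa d\le\frac{2G(x^0)}{1-\zeta}\le2n.\tag{7}$$

The next theorem transfers the randomness of the steps to the final vertex. Its proof needs only the conditional mean of $Z$ and the fact that $Z$ lies in the cube.

**Theorem 3.** *For every $\lambda\in[0,1]$,*

$$H(Z)\ \ge\ \mathbb E\sum\kappa\Bigl(\lambda d-\frac{1+\zeta}{2}\,\lambda^2|J|\Bigr).$$

*The sum may be taken over Stages 1 and 2, or over all steps.*

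**Proof.** Condition on the history before a step. Let $\Delta'$ have the same distribution as $\Delta$ and be independent of $Z$. Define

$$f(z,\delta)=\lambda\langle\delta,z-x\rangle .$$

The variational inequality for relative entropy gives

$$I(Z;\Delta)\ge\mathbb Ef(Z,\Delta)-\log\mathbb Ee^{f(Z,\Delta')}.\tag{8}$$

By Lemma 1, $\mathbb E[Z\mid\Delta]=x+\Delta$. Hence (3) gives

$$\mathbb Ef(Z,\Delta)=\lambda\,\mathbb E\|\Delta\|^2=\lambda\kappa d.$$

Also $\mathbb Ef(Z,\Delta')=0$. Since $Z_j\in[0,1]$ has mean $x_j$, its variance is at most $v(x_j)\le w_j$. By (3) and Bessel's inequality,

$$\mathbb Ef(Z,\Delta')^2=\lambda^2\kappa\,\mathbb E\sum_{i=1}^d\frac{\langle u_i,Z-x\rangle^2}{\|u_i\|^2}\le\lambda^2\kappa\,\mathbb E\|Z-x\|^2\le\lambda^2\kappa|J|.$$

Moreover $|f|\le\gamma\sqrt{n/\eta}\le\zeta$, so $e^f\le1+f+\frac12(1+\zeta)f^2$. Substituting in (8) and using $\log(1+a)\le a$, we obtain

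$$I(Z;\Delta)\ge\kappa\Bigl(\lambda d-\frac{1+\zeta}2\lambda^2|J|\Bigr).$$

Now let $\Delta^1,\Delta^2,\dots$ be the successive increments, taken to be zero after termination. For every $k$, the chain rule gives

$$H(Z)\ge\sum_{t=1}^kI(Z;\Delta^t\mid\Delta^1,\dots,\Delta^{t-1}).$$

The history determines the stage of the next step. Apply the bound above to the steps included in the sum, and bound the information of the others below by zero. Then let $k\to\infty$, which (7) justifies. $\square$

**Lemma 4.** *Over Stage 1, $\ \mathbb E\sum\kappa\, r(J)\le\Lambda(x^0)+0.63\,m$.*

**Proof.** Define

$$\Phi(x)=\int_1^\infty \frac{M_\rho(x)}{(\rho-\frac14)^2}\,d\rho\ \ge 0.$$

We show that each step decreases $\Phi$ in expectation by at least $\kappa r(J)$. Each $M_\rho$ is a minimum of concave functions of $x$, so it does not increase in expectation. This settles the case $r(J)=0$.

Otherwise put $\rho^*=v_x(J)/r(J)>1$. The choice of $J$ implies $v_x(S)\le\rho^*r(S)$ for all $S\subseteq N$. Therefore $M_\rho(x)=V(x)$ for $\rho\ge\rho^*$. For these $\rho$, using (4) and $v\le\frac14$,

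$$M_\rho(x)-\mathbb EM_\rho(x+\Delta)\ge V(x)-\mathbb EV(x+\Delta)=\kappa\sum_{j\in J}w_j\ell_j\ge\kappa\sum_{j\in J}v(x_j)\ell_j\ge\kappa\, r(J)\bigl(\rho^*-\tfrac14\bigr).$$

Since $\int_{\rho^*}^\infty(\rho-\frac14)^{-2}d\rho=(\rho^*-\frac14)^{-1}$, the claimed decrease follows.

The expectation in the lemma is thus at most $\Phi(x^0)$. Because $M_\rho\le\rho m$,

$$\Phi(x^0)-\Lambda(x^0)\le m\int_1^\infty\Bigl(\frac{\rho}{(\rho-\frac14)^2}-\frac1\rho\Bigr)d\rho=m\Bigl(\log\frac43+\frac13\Bigr)<0.63\,m.\qquad\square$$

After Stage 1 there may still be very many fractional coordinates, most of them close to $0$ or $1$. Nevertheless, Stage 2 has bounded expected duration.

**Lemma 5.** *Over Stage 2, $\ \mathbb E\sum\kappa\le4$.*

**Proof.** Condition on the point $x^1$ at which the stage begins. The stopping rule of Stage 1 gives $V(x^1)\le m$. With sums over Stage 2, put $T=\sum\kappa$ and $T_j=\sum\kappa\ell_j$.

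The square $T_j^2$ is at most twice the sum, over steps, of $\kappa\ell_j$ times the part of $T_j$ accumulated from that step onward. By (5), the conditional mean of that part is at most

$$\frac{2g(x_j)}{1-\zeta}\le\frac{2\sqrt{2v(x_j)}}{1-\zeta}.$$

The factor $\kappa\ell_j$ is determined by the past. Using (6), $\varphi\le\pi v$ and $\zeta\le\frac1{200}$, we get

$$\mathbb ET_j^2\le\frac{4\sqrt2}{1-\zeta}\,\mathbb E\sum\kappa\ell_j\sqrt{v(x_j)}\le\frac{8\sqrt2\,\pi}{(1-\zeta)^2}\,v(x^1_j)\le36\,v(x^1_j).$$

Hence $\mathbb E\sum_jT_j^2\le36m$.

Suppose the stage has at least one step. Let $J'$ be the set used in its last step, and put $s=|J'|>4m$. A coordinate that reaches $0$ or $1$ stays there, so every set used in the stage contains $J'$. By (4), $\sum_{j\in J'}(T-T_j)\le mT$. Consequently

$$T\le\frac{1}{s-m}\sum_{j\in J'}T_j\le\frac{\sqrt s}{s-m}\Bigl(\sum_jT_j^2\Bigr)^{1/2}\le\frac{2}{3\sqrt m}\Bigl(\sum_jT_j^2\Bigr)^{1/2}.$$

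The resulting bound on $T$ also holds if the stage is empty. Jensen's inequality now gives $\mathbb ET\le4$. $\square$

**Theorem 6.** *Under Assumptions 1 and 2, the routine generates in expected oracle-polynomial time a vertex $Z$ of $P$ with $\mathbb EZ=x^0$ and*

$$H(Z)\ \ge\ h(x^0)-\tfrac12\Lambda(x^0)-6m.$$

**Proof.** Let $x^2$ be the point at the end of Stage 2, and take sums over Stages 1 and 2. By (5),

$$G(x^0)-\mathbb EG(x^2)\le\tfrac12(1+\zeta)\,\mathbb E\sum\kappa d.$$

Subtract the inequality of Theorem 3 with $\lambda=1$. By (4) and (7),

$$G(x^0)-\mathbb EG(x^2)-H(Z)\le\mathbb E\sum\kappa\Bigl(\frac{|J|-d}2+\zeta\,\frac{|J|+d}2\Bigr)\le\frac12\,\mathbb E\sum\kappa\, r(J)+2\zeta n^2.$$

Lemmas 4 and 5 bound the right side by $\frac12\Lambda(x^0)+2.32m+0.01$. Lemma 2 gives $G(x^0)\ge h(x^0)-0.16$ and $G(x^2)\le4m\log2<2.78m$. Therefore

$$h(x^0)-H(Z)\le\tfrac12\Lambda(x^0)+5.1m+0.17\le\tfrac12\Lambda(x^0)+6m.$$

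The other assertions are in Lemma 1. $\square$

Together with (2), this gives the inequality displayed in the introduction. We next show that for systems of equations the term $\frac12\Lambda$ is necessary, up to $\frac12 m$, at every point. Fourier estimates of this kind are used in [5, 6].

**Theorem 7.** *Let $A$ be a rational matrix of rank at most $m$, and define $\Lambda$ by its column matroid. Every random 0–1 vector $Y$ with $AY=b$ and $\mathbb EY=x$ satisfies*

$$H(Y)\le h(x)-\tfrac12\Lambda(x)+\tfrac12m.$$

**Proof.** We may assume that $A$ and $b$ are integral. Let $a_j$ be the columns of $A$, and put $v_j=v(x_j)$. We use two theorems of Edmonds [22] about the polytope

$$R=\Bigl\{q\ge0:\ \sum_{j\in S}q_j\le r(S)\text{ for all }S\subseteq N\Bigr\}.$$

First, $R$ is the convex hull of the indicator vectors of the independent sets. Second, for $y\ge0$, every maximal $q\in R$ with $q\le y$ has coordinate sum $\min_S\{\sum_{j\notin S}y_j+r(S)\}$.

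Start from $q=0$. As $t$ runs from $0$ to $1$, increase $q_j$ at rate $v_j$ until the first time $t_j$ at which $j$ belongs to a tight set. Put $t_j=1$ if this never happens. At time $t$ the vector is maximal in $R$ below $(tv_j)_j$, so

$$\sum_jv_j\min(t,t_j)=t\,M_{1/t}(x).$$

Write $q_j=v_jt_j$ for the final values. Then

$$\Lambda(x)=\int_0^1M_{1/t}(x)\,dt=\sum_{q_j>0}q_j\Bigl(1+\log\frac1{t_j}\Bigr)\le m+\sum_{q_j>0}q_j\log\frac1{t_j}.\tag{9}$$

Let $X$ have independent 0–1 coordinates and mean $x$. Let $\theta$ have independent coordinates, uniform modulo $2\pi$, one for each row of $A$. Since $|\mathbb Ee^{\mathrm isX_j}|^2=1-2v_j(1-\cos s)$, Fourier inversion gives

$$\Pr(AX=b)\le\mathbb E_\theta\exp\Bigl(-\sum_jv_j(1-\cos a_j^{\mathrm T}\theta)\Bigr).$$

Write $q$ as a convex combination of indicator vectors of independent sets $B$, with weights $\mu_B>0$. For each $B$, the angles $a_j^{\mathrm T}\theta$, $j\in B$, are independent and uniform modulo $2\pi$, because these integral columns are linearly independent. From $1-\cos s\ge2s^2/\pi^2$ on $[-\pi,\pi]$ we also have

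$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-(1-\cos s)/t}\,ds\le\sqrt t.$$

Hölder's inequality therefore gives

$$\Pr(AX=b)\le\prod_B\Bigl(\mathbb E_\theta\prod_{j\in B}e^{-(1-\cos a_j^{\mathrm T}\theta)/t_j}\Bigr)^{\mu_B}\le\prod_{q_j>0}t_j^{\,q_j/2}\le e^{(m-\Lambda(x))/2},$$

where the last step is (9). Since $AY=b$ always holds, $D(Y\|X)\ge-\log\Pr(AX=b)$. Now apply (1). $\square$

**Corollary 8.** (a) *Let $P=\{x\in[0,1]^n:Ax=b\}$ have integral vertices, where $A$ is rational of rank $m\ge1$. For rational $x^0\in P$, the routine returns in expected polynomial time a vertex $Z$ with $\mathbb EZ=x^0$ and $H(Z)\ge H^*(x^0)-7m$.*

(b) *Let $x^0$ be a rational feasible solution of* (LP), *whose optimal value is $z^*$. In expected polynomial time one can generate an integral feasible solution $Z$ with*

$$\lfloor x^0\rfloor\le Z\le\lceil x^0\rceil,\qquad \mathbb EZ=x^0,$$

*whose entropy is within $7m$ of the maximum over all such random solutions. It is optimal with probability at least $1-(c^{\mathrm T}x^0-z^*)$.*

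**Proof.** Part (a) follows from Theorem 6 in case (A) and Theorem 7.

For (b), apply (a) at the point $x^0-\lfloor x^0\rfloor$ of $\{y\in[0,1]^n:Ay=b-A\lfloor x^0\rfloor\}$. This polytope is integral because $A$ is unimodular. The last assertion is the argument of [17, Theorem 1]: the variable $c^{\mathrm T}Z-z^*$ is a nonnegative integer with mean $c^{\mathrm T}x^0-z^*$. $\square$

Theorem 6 also applies when there are exponentially many inequalities. The following two families have been treated by specialized methods [2, 8, 18]. We include them to show that one routine handles both.

**Corollary 9.** *Let $P$ be the common base polytope of two matroids of rank $k\geq1$, given by rank oracles, or the perfect matching polytope of a graph with $k\geq 2$ vertices. For rational $x^0\in P$, the routine returns a vertex $Z$ with $\mathbb EZ=x^0$ and $H(Z)\ge h(x^0)-13k$.*

**Proof.** Both polytopes have polynomial separation algorithms, and we use the standard descriptions of their faces [22].

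For each matroid, the rank constraints tight at $x$ are spanned by those of a chain. The successive differences of the chain partition $N$ into sets with integral $x$-sums. At most $k$ of these sets meet $F(x)$.

A face of the perfect matching polytope is determined by vanishing coordinates and the cut equations of a laminar family of vertex sets. Such a family has fewer than $2k$ members.

In both cases (B) holds with $m=2k$, and $\Lambda(x^0)\le V(x^0)\le k$. Apply Theorem 6. $\square$

A different choice of $\lambda$ in Theorem 3 gives a multiplicative guarantee.

**Theorem 10.** *Suppose that Assumption 1 holds and that $\dim L(x,F(x))\ge\delta|F(x)|$ for all $x\in P$, where $0<\delta\le1$. Then Stage 3 alone returns a vertex $Z$ with $\mathbb EZ=x^0$ and $H(Z)\ge\delta h(x^0)-\frac14$.*

**Proof.** Lemmas 1 and 2 and Theorem 3 apply to Stage 3 alone without Assumption 2. The hypothesis makes every vertex integral, so $G(Z)=0$. Take $\lambda=\delta$, and use $\delta|J|\le d$ and then (5):

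$$H(Z)\ge\frac{\delta(1-\zeta)}2\,\mathbb E\sum\kappa d\ge\delta\,\frac{1-\zeta}{1+\zeta}\,G(x^0)\ge\delta h(x^0)-0.16-2\zeta n.\qquad\square$$

Matroid base polytopes satisfy the hypothesis with $\delta=\frac12$, since a set with integral $x$-sum cannot contain exactly one fractional coordinate. This is the factor in the entropy bound of [2].

Our last theorem concerns the order of the error in Corollary 8.

**Theorem 11.** *Let $C>0$ and $0<\varepsilon<1$. Suppose that an expected polynomial time algorithm, given a totally unimodular matrix $A$ with $m$ rows, an integral $b$, and a rational $x\in[0,1]^n$ with $Ax=b$, returns a 0–1 solution with entropy at least $H^*(x)-Cm^{1-\varepsilon}$. Then* #BIS *has a fully polynomial randomized approximation scheme.*

**Proof.** Take a bipartite graph with sides $U,W$ and at least one edge. Add adjacent vertices $u_0,w_0$, join $u_0$ to all of $W$, and join $w_0$ to all of $U$. Orient every edge toward $W\cup\{w_0\}$. The signed fundamental cycle matrix $A_0$ is totally unimodular, and $A_0\mathbf 1=0$. Let $m_0$ be its number of rows.

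The 0–1 solutions of $A_0z=0$ correspond to the integer potentials $p$ with $p(u_0)=0$ and

$$p(w)-p(u)=2z_{uw}-1\quad\text{on every edge }uw.$$

If $p(w_0)=1$, then $p(u)\in\{0,2\}$ on $U$ and $p(w)\in\{1,-1\}$ on $W$. The only further condition is that the vertices with values $2$ and $-1$ form an independent set. The case $p(w_0)=-1$ is symmetric. Thus each independent set corresponds to exactly two solutions.

Run the algorithm on the direct sum of $k$ copies of $A_0$, with $b=0$ and $x=\frac12\mathbf 1$. By the symmetry $z\mapsto\mathbf 1-z$, the uniform distribution on solutions has mean $x$, so it attains $H^*(x)$. The output therefore has relative entropy at most $C(km_0)^{1-\varepsilon}$ with respect to this product distribution.

By superadditivity and convexity of relative entropy, a uniformly chosen block has relative entropy at most $Cm_0k^{-\varepsilon}$ with respect to uniform. By Pinsker's inequality, its total variation distance from uniform is at most $\tau$ for some $k$ polynomial in $m_0$ and $1/\tau$. This gives an almost uniform sampler for independent sets in bipartite graphs, and hence an approximation scheme [14]. $\square$

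## 4. Concluding remarks

Corollary 8 is informative when the maximum entropy is large compared with the number of equations, as it is for many programs with large optimal faces. We have not optimized the constant or the running time. The proof of Lemma 1 gives $O(n^{11})$ expected steps.

For integral polytopes defined by equations and unit bounds, Theorems 6 and 7 determine $H^*(x)$ to within $7m$. With additional inequalities, Theorem 6 still holds, but Theorem 7 no longer supplies a matching bound. For a 0–1 polytope satisfying (B), we prove only that the routine comes within $\frac m2\log^+(V(x^0)/m)+7m$ of $H^*(x^0)$. We leave open whether a separation oracle suffices to remove the logarithmic term.
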